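\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\CH}{\mathbb C_{\rm H}}
\newcommand{\Cb}{\overline{\mathbb C}}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ra}{\mathscr R}
\newcommand{\Nu}{\mathscr N}
\newcommand{\wh}{\widehat}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Extremal ranks and inertias of a Hermitian matrix-valued function subject to three or more matrix equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} {\small Tian determined the extremal ranks and inertias of $A_1-B_1XB_1^*$ over the common Hermitian solutions of two equations $B_jXB_j^*=A_j$, and asked what happens with more equations. We treat three arbitrary consistent equations. For all data we obtain formulas for the maximal rank and the maximal inertias. Unlike those for two equations, they involve a one-parameter family of implied equations. For $A_1$ outside a proper algebraic subset we find all attainable inertias, and hence the minimal rank and inertias. We then show why these statements stop where they do. On unrestricted data with three equations, the minimal rank is NP-hard to compute and the minimal inertias have no formula of Tian's type. With four equations, the maximal and minimal inertias are NP-hard to compute and the maximal rank has no such formula.}

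\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\C^{m\times n}$ and $\CH^m$ are the spaces of complex $m\times n$ matrices and Hermitian $m\times m$ matrices, and $\ii^2=-1$.
\item[] $r(A)$, $\Ra(A)$, $\Nu(A)$ and $A^\dag$ are the rank, range, null space and Moore--Penrose inverse of $A$. For Hermitian $A$, the numbers of positive and negative eigenvalues are $i_+(A)$ and $i_-(A)$.
\item[] $E_S$ is the orthogonal projector whose null space is the subspace $S$.
\item[] $A[S,S']$ is the form $x^*Ay$ restricted to $x\in S$, $y\in S'$, and $A[S]=A[S,S]$.
\item[] $\Rb=\R\cup\{\infty\}$ and $\Cb=\C\cup\{\infty\}$. At $z=\infty$, a pencil $F_2-zF_1$ is read as $F_1$.
\item[] $\C^{p,q}$ is $\C^{p+q}$ with the form $[x,y]=x^*Jy$, where $J={\rm diag}(I_p,-I_q)$. A linear map $f:S\to\C^{p,q}$ {\it represents} $A[S]$ if $[fx,fy]=x^*Ay$ for $x,y\in S$. Such a map exists if and only if $i_+(A[S])\le p$ and $i_-(A[S])\le q$.
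\item[] A statement holds for {\it generic} $A$ if it holds outside a proper real algebraic subset.
\end{enumerate}

Let $A_1\in\CH^m$ and $B_1\in\C^{m\times n}$, and let $A_j\in\CH^{m_j}$ and $B_j\in\C^{m_j\times n}$ for $j\ge2$. We study
\begin{equation}\label{phi}
\phi(X)=A_1-B_1XB_1^*\quad\text{on}\quad{\cal S}=\{X\in\CH^n\mid B_jXB_j^*=A_j,\ j=2,\dots,k\},
\end{equation}
and we always assume ${\cal S}\ne\emptyset$. For two equations, Tian \cite[Theorem 3.3]{T13} expressed the extreme values of $r(\phi(X))$ and $i_\pm(\phi(X))$ through ranks and inertias of finitely many block matrices. Problem (b) in the last section of that paper asks for the extension to more equations. We divide it in two.

\begin{problem}\label{P1}{\rm Find the extremal ranks and inertias of $\phi(X)$ under three equations, with no assumption on the relative position of the ranges $\Ra(B_j^*)$.}\end{problem}

\begin{problem}\label{P2}{\rm For each extreme value, determine for how many equations a formula of this type, valid for all data, can exist.}\end{problem}

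The closest earlier work known to us is as follows.
\begin{enumerate}
\item[(i)] The cases of zero, one and two equations are solved in \cite{T10}, \cite{LT} and \cite{T13}. Extremal ranks under related constraints over the quaternions appear in \cite{Yu}. Solvability conditions for related systems are derived from simultaneous decompositions in \cite{HW,HWZ}.
\item[(ii)] If $B_1=I$ and the other $B_j$ select coordinates, (\ref{phi}) is a matrix completion problem. Johnson and Rodman \cite{JR} studied the inertias of completions of chordal patterns under nonsingularity assumptions. Maximal ranks of completions are treated in \cite{CJRW}.
\item[(iii)] Three equations produce a term $\ii(F_1^*HF_2-F_2^*HF_1)$ with a Hermitian variable $H$. The Kalman--Yakubovich--Popov lemma \cite{Ra} decides when adding such a term can make a matrix definite. Its strict form is a special case of Theorem \ref{main}(b).
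\item[(iv)] Symmetric factorizations of least size for matrix polynomials of nonconstant signature are due to Ran and Rodman \cite{RR}; see also \cite{DH}. We need a variant with bounds on the column degrees, Lemma \ref{fac}. Its proof combines the known device of padding to constant signature with symmetric factor extraction \cite{Ca,KS}.
\end{enumerate}

Our main result, Theorem \ref{main}, solves Problem \ref{P1} for the maxima on all data and for the minima on generic $A_1$. Section 3 deals with Problem \ref{P2}. The outcome is summarized below; ``no formula'' has the precise meaning given in Section 3.
\begin{center}
\begin{tabular}{l|l|l|l}
 & two equations \cite{T13} & three equations & four or more\\ \hline
$\max r$ & formula & formula & no formula\\
$\max i_\pm$ & formula & formula & NP-hard\\
$\min i_\pm$ & formula & generic formula; no formula for all data & NP-hard\\
$\min r$ & formula & generic formula; NP-hard in general & NP-hard
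\end{tabular}
\end{center}

We close this section with the known results that we use.

\begin{lemma}[\cite{MS,T10,T00}]\label{known}
For matrices of compatible sizes, with $A$ Hermitian in {\rm(\ref{ine})},
\begin{align}
r\begin{bmatrix}A&B\\C&0\end{bmatrix}&=r(B)+r(C)+r\big(A[\Nu(B^*),\Nu(C)]\big),\label{rk}\\
i_\pm\begin{bmatrix}A&B\\B^*&0\end{bmatrix}&=r(B)+i_\pm\big(A[\Nu(B^*)]\big),\label{ine}\\
\max_Z r(A+BZC)&=\min\left\{r[A,\,B],\ r\begin{bmatrix}A\\C\end{bmatrix}\right\}.\label{mx}
\end{align}
\end{lemma}

\begin{lemma}[three subspaces; see \cite{Et}]\label{three}
For subspaces $U_2,U_3,U_4$ of $\C^n$ there is a decomposition
$$\C^n=V_{234}\oplus V_{23}\oplus V_{24}\oplus V_{34}\oplus{\cal E}\oplus V_2\oplus V_3\oplus V_4\oplus V_5,\qquad{\cal E}\cong\C^d\times\C^d,$$
such that $U_j=V_{234}\oplus V_{jk}\oplus V_{jl}\oplus{\cal E}(z_j)\oplus V_j$ whenever $\{j,k,l\}=\{2,3,4\}$. Here $V_{jk}=V_{kj}$, ${\cal E}(z)=\{(x_1,x_2)\mid x_2-zx_1=0\}$ and $(z_2,z_3,z_4)=(0,\infty,1)$.
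\end{lemma}

\begin{lemma}[Kronecker; see \cite{Ga}]\label{kron}
If $F_2-zF_1$ is surjective for all $z\in\Cb$, then in suitable bases $(F_1,F_2)$ is a direct sum of pairs $([I_k,\,0],[0,\,I_k])$ of $k\times(k+1)$ matrices, with $k\ge0$.
\end{lemma}

\begin{lemma}[semialgebraic Sard theorem; see \cite{BCR}]\label{sard}
The critical values of a polynomial map from a smooth semialgebraic manifold to $\R^N$ lie in a proper algebraic subset of $\R^N$.
\end{lemma}

We also use the fact that a complex polynomial vanishing on $\CH^m$ vanishes on $\C^{m\times m}$. In particular, for fixed $S$ and $S'$, a generic Hermitian $A$ satisfies $r(A[S,S'])=\min\{\dim S,\dim S'\}$.

\section{The extremal ranks and inertias of $A_1-B_1XB_1^*$ subject to $B_jXB_j^*=A_j$, $j=2,3,4$}

Put $U_j=\Ra(B_j^*)$ for $j=2,3,4$, so that the $j$th equation prescribes $X[U_j]$. Define
\begin{align*}
D&=(U_2\cap U_3)+(U_2\cap U_4)+(U_3\cap U_4),\qquad T=(U_2+U_3)\cap(U_2+U_4)\cap(U_3+U_4),\\
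U(z)&=D+\{u_2+zu_3\mid u_2\in U_2,\ u_3\in U_3,\ u_2+u_3\in U_4\},\qquad z\in\Cb,
\end{align*}
where $u_2+zu_3$ means $u_3$ at $z=\infty$. In terms of Lemma \ref{three},
$$D=V_{234}\oplus V_{23}\oplus V_{24}\oplus V_{34},\qquad T=D\oplus{\cal E},\qquad U(z)=D\oplus{\cal E}(z).$$
Fix such a decomposition. Let $P_j$ be the projection onto $V_j$ along the other summands, and let $G_1,G_2:\C^n\to\C^d$ give the two coordinates of the component in ${\cal E}$. Set
$$U_5=\{0\},\qquad T_1=T,\qquad T_j=T_{j-1}\oplus V_j\quad(j=2,\dots,5).$$
Then $U_j\subseteq T_j$ and $T_5=\C^n$.

To parametrize ${\cal S}$ we use the standard one-step completion argument (compare \cite{JR}) in the following form.

\begin{lemma}\label{glue}
Let $P$ and $Q$ be linear maps on a space $W$, with null spaces $S$ and $U$.
\begin{enumerate}
\item[\rm(a)] The forms $P^*ZQ+Q^*Z^*P$ are exactly the Hermitian forms that vanish on $S\times S$, on $U\times U$ and on $(S\cap U)\times W$.
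\item[\rm(b)] Let $M$ be Hermitian, with $M[S\cap U]$ nonsingular, $i_+(M[U])\le p$ and $i_-(M[U])\le q$. Then every $f:S\to\C^{p,q}$ representing $M[S]$ extends to a map on $W$ representing $M+P^*ZQ+Q^*Z^*P$ for some $Z$.
\end{enumerate}
\end{lemma}

\pf Put $C=S\cap U$ and write $S=C\oplus S'$, $U=C\oplus U'$ and $W=C\oplus S'\oplus U'\oplus W'$. Then $P^*ZQ$ is an arbitrary form supported on the block $(U'\oplus W')\times(S'\oplus W')$. This gives (a).

For (b), choose $S'$, $U'$ and $W'$ to be $M$-orthogonal to $C$. The subspace $fC$ is nondegenerate. Its orthogonal complement in $\C^{p,q}$ has inertia $(p-i_+(M[C]),\,q-i_-(M[C]))$, so $M[U']$ can be represented there. Extend $f$ by this representation on $U'$ and by zero on $W'$, and apply (a). \epf

\begin{lemma}\label{sol}
Let $X_0\in{\cal S}$. Then ${\cal S}$ consists of the matrices $X_0-Y$ with
\begin{equation}\label{Y}
Y=\ii(G_1^*HG_2-G_2^*HG_1)+\sum_{j=2}^5\big(P_j^*Z_jE_{U_j}+E_{U_j}Z_j^*P_j\big),
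\end{equation}
where $H\in\CH^d$ and $Z_2,\dots,Z_5\in\C^{n\times n}$ are arbitrary.
\end{lemma}

\pf Each of the five terms vanishes on $U_k\times U_k$ for $k=2,3,4$, because $z_k\in\Rb$ and $P_jU_k=0$ for $j\ne k$.

Conversely, let $Y$ be Hermitian with $Y[U_k]=0$ for $k=2,3,4$. For distinct $j,k\in\{2,3,4\}$, the form $Y$ vanishes on $(U_j\cap U_k)\times(U_j+U_k)$. Hence $Y[D,T]=0$. The conditions on ${\cal E}(0)$, ${\cal E}(\infty)$ and ${\cal E}(1)$ give $Y[{\cal E}]=\left[\begin{smallmatrix}0&\ii H\\-\ii H&0\end{smallmatrix}\right]$ with $H$ Hermitian. After subtracting the first term of (\ref{Y}), we therefore have $Y[T_1]=0$.

Suppose that $Y[T_{j-1}]=0$. Then $Y[T_{j-1}\cap U_j,T_j]=0$, since either $T_j=T_{j-1}+U_j$ or $U_j=\{0\}$. By Lemma \ref{glue}(a) on the space $T_j$, subtracting a suitable $j$th term makes $Y[T_j]=0$. At $j=5$ nothing remains. \epf

The term in $H$ cannot occur with two equations. The next three lemmas deal with it, beginning with the maximal rank.

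\begin{lemma}\label{maxH}
Let $A\in\C^{a\times b}$, $C_1,C_2\in\C^{d\times a}$ and $R_1,R_2\in\C^{d\times b}$. Then
$$\max_{H\in\C^{d\times d}}r(A+C_1^*HR_2-C_2^*HR_1)=\min\left\{r[A,\,C_1^*,\,C_2^*],\ \min_{z\in\Cb}r\begin{bmatrix}A&(C_2-\bar zC_1)^*\\R_2-zR_1&0\end{bmatrix},\ r\begin{bmatrix}A\\R_1\\R_2\end{bmatrix}\right\}.$$
\end{lemma}

\pf We first show that, for matrices $\alpha,\beta$ of equal size and a variable matrix $Q$ with $c$ columns,
\begin{equation}\label{ab}
\max_Qr[\alpha Q,\,\beta Q]=\min\{2c,\ c+\mu,\ \nu\},\quad\text{where }\mu=\min_{z\in\Cb}r(\beta-z\alpha),\quad\nu=r[\alpha,\,\beta].
\end{equation}
The inequality $\le$ is clear. So is equality when $c=0$, $\mu=0$ or $\nu\le1$. In the remaining case we use induction on $c$, taking the target space to be $\C^\nu$.

Two linear maps whose values are dependent at every vector are either linearly dependent or have their ranges in a common line. Thus $\Theta={\rm span}\{\alpha v,\beta v\}$ has dimension two for generic $v$. Take $v$ as the first column of $Q$ and work modulo $\Theta$. Then $\nu$ drops by two, and the rank of $\beta-z\alpha$ drops by $\dim(\Theta\cap\Ra_z)$, where $\Ra_z=\Ra(\beta-z\alpha)$. Let $\mu'$ be the new value of $\mu$. By induction, the maximum is at least $\min\{2c,\,c+\mu'+1,\,\nu\}$.

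If $2\mu>\nu$, then $c+\mu'+1\ge c+\lfloor\nu/2\rfloor\ge\min\{2c,\nu\}$, and we are done. If $2\mu\le\nu$, it suffices to have $\Theta\not\subseteq\Ra_z$ whenever $\dim\Ra_z=\mu$, for then $\mu'\ge\mu-1$. When there is only one such $z$, this holds for generic $v$, because $\Ra_z\ne\C^\nu$. When there is another one, $z'$, the sum $\Ra_z+\Ra_{z'}=\C^\nu$ is direct. The nonzero vector $(\beta-z'\alpha)v\in\Theta$ then lies outside $\Ra_z$. This proves (\ref{ab}).

Now let $\Lambda=\{(x,y_1,y_2)\mid Ax+C_1^*y_2-C_2^*y_1=0\}$, and define $\alpha,\beta:\Lambda\to\C^{2d}$ by $\alpha(x,y_1,y_2)=(R_1x,y_1)$ and $\beta(x,y_1,y_2)=(R_2x,y_2)$. With $Q=[H,\,-I_d]$, the null space of $A+C_1^*HR_2-C_2^*HR_1$ is isomorphic to $\Nu(Q\alpha)\cap\Nu(Q\beta)$. A generic $d\times2d$ matrix has the form $Q$ up to an invertible left factor. By the transpose of (\ref{ab}), the least nullity is therefore
$$\max\Big\{\dim\Lambda-2d,\ \max_{z\in\Cb}\dim\Nu(\beta-z\alpha)-d,\ \dim\big(\Nu(\alpha)\cap\Nu(\beta)\big)\Big\}.$$
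These three numbers are $b$ minus the three quantities in the statement, in the same order. \epf

For a polynomial matrix $\Phi$ put $\Phi^\sharp(z)=\Phi(\bar z)^*$. For nonnegative integers $k_1,\dots,k_s$, called weights, let ${\cal H}(k_1,\dots,k_s)$ be the real space of $s\times s$ polynomial matrices $\Omega=\Omega^\sharp$ with $\deg\Omega_{ab}\le k_a+k_b$.

\begin{lemma}\label{fac}
Let $\Omega\in{\cal H}(k_1,\dots,k_s)$, and suppose that $\det\Omega$ has degree $2\sum k_a$ and only simple zeros. Put $p=\max_{t\in\R}i_+(\Omega(t))$ and $q=\max_{t\in\R}i_-(\Omega(t))$. Then $\Omega=\Phi^\sharp\,{\rm diag}(I_p,-I_q)\,\Phi$ for a polynomial matrix $\Phi$ whose $a$th column has degree at most $k_a$ for every $a$.
\end{lemma}

\pf Let $\lambda$ be a simple zero of the determinant, and let $x$ and $y$ span $\Nu(\Omega(\lambda))$ and $\Nu(\Omega(\bar\lambda))$. The adjugate of $\Omega(\lambda)$ is a multiple of $xy^*$, so Jacobi's formula gives
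\begin{equation}\label{xy}
y^*\Omega'(\lambda)x\ne0 .
\end{equation}

{\it Step 1: padding.} Let $\sigma(t)=i_+(\Omega(t))$ away from the zeros, so that $s-q\le\sigma\le p$. At a real zero, $\sigma$ jumps by the sign of $x^*\Omega'(\lambda)x$. It has the same value near $+\infty$ and $-\infty$, because ${\rm diag}(t^{-k_a})\Omega(t)\,{\rm diag}(t^{-k_a})$ has a nonsingular limit as $|t|\to\infty$.

For each integer $l$ with $s-q<l\le p$, choose a real polynomial $\delta_l$ with only real simple zeros that is positive where $\sigma<l$ and negative where $\sigma\ge l$. Its degree is even; give it the weight $\frac12\deg\delta_l$. The matrix $\Omega\oplus{\rm diag}(\delta_l)$ has inertia $(p,q)$ at every real point where it is nonsingular. Each real zero $\lambda$ of $\det\Omega$ is a zero of exactly one $\delta_l$, and $\delta_l'(\lambda)$ has the sign opposite to the jump of $\sigma$. The padded matrix thus has the following property.
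\begin{enumerate}
\item[$(*)$] The degree of the determinant is twice the sum of the weights. Its nonreal zeros are simple. Its real zeros are double, and at each of them the null space is two-dimensional and the derivative of the matrix has inertia $(1,1)$ on it.
\end{enumerate}
It suffices to factor every $\Omega$ with property $(*)$ as $\Phi^\sharp J_0\Phi$, where $J_0$ is constant and $\Phi$ is square with column degrees bounded by the weights. Indeed, for the padded matrix $J_0$ must have inertia $(p,q)$, and we keep the first $s$ columns of $\Phi$.

{\it Step 2: extraction.} We use induction on $\sum k_a$; if it is zero, $\Omega$ is constant. Otherwise let $\lambda$ be a zero of $\det\Omega$. There are $x\in\Nu(\Omega(\lambda))$ and $y\in\Nu(\Omega(\bar\lambda))$ satisfying (\ref{xy}). For real $\lambda$, property $(*)$ lets us also require $x^*\Omega'(\lambda)x=y^*\Omega'(\lambda)y=0$.

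If both vectors were supported on coordinates of weight zero, $y^*\Omega(z)x$ would be constant, contrary to (\ref{xy}). Interchanging $(\lambda,x)$ and $(\bar\lambda,y)$ if necessary, we may assume that an index $a$ of largest weight in the support of $x$ has $k_a\ge1$. Let $C$ be the identity matrix with column $a$ replaced by $x$. Right multiplication by $C$ or $C^{-1}$ preserves the bounds on column degrees, and $C^*\Omega C\in{\cal H}(k_1,\dots,k_s)$.

In $C^*\Omega C$, column $a$ is divisible by $z-\lambda$, row $a$ by $z-\bar\lambda$, and the entry $(a,a)$ by their product. Hence $C^*\Omega C=\Delta^\sharp\Omega_1\Delta$, where $\Delta$ is the identity with its entry $(a,a)$ replaced by $z-\lambda$. The matrix $\Omega_1$ obeys the degree bounds with $k_a$ lowered by one. It is nonsingular at $\lambda$ and $\bar\lambda$, while $\Delta$ and $\Delta^\sharp$ are invertible at all other points. So $\Omega_1$ has property $(*)$. By induction $\Omega_1=\Phi_1^\sharp J_0\Phi_1$, and we take $\Phi=\Phi_1\Delta C^{-1}$. \epf

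The next lemma allows an arbitrary pencil. Its injectivity assertion is needed only to carry the induction.

\begin{lemma}\label{core}
Let $F_1,F_2:W\to\C^d$ be linear, let $\Sigma\subset\C\setminus\R$ be finite, and put
$$W(z)=\Nu(F_2-zF_1),\qquad L(H)=\ii(F_1^*HF_2-F_2^*HF_1).$$
A generic Hermitian form $A$ on $W$ has the following property. Whenever
\begin{equation}\label{hyp}
i_+(A[W(t)])\le p,\quad i_-(A[W(t)])\le q,\quad\min\{\dim W(z),\dim W(\bar z)\}\le p+q
\end{equation}
for all $t\in\Rb$ and $z\in\C\setminus\R$, there are $H\in\CH^d$ and a map $f:W\to\C^{p,q}$ representing $A+L(H)$. Moreover, $f$ can be chosen injective on every $W(z)$ with $z\in\Sigma$ and $\dim W(z)\le p+q$.
\end{lemma}

\pf Note that $L(H)$ vanishes on $W(\bar z)\times W(z)$ for every $z$. We use induction on $d$. Each step imposes finitely many generic conditions on $A$, none of which depends on $(p,q)$.

{\it Case 1: $F_2-zF_1$ is surjective for all $z\in\Cb$.} This includes $d=0$. Use the bases of Lemma \ref{kron}, with indices $k_1,\dots,k_s$. For finite $z$, a basis of $W(z)$ is formed by the columns of $\Xi(z)=\bigoplus_a(1,z,\dots,z^{k_a})^T$.

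The map $A\mapsto\Omega=\Xi^\sharp A\Xi$ is onto ${\cal H}(k_1,\dots,k_s)$. A matrix in its kernel has zero antidiagonal sums in every block. It is therefore a combination of differences of neighbouring matrix units on these antidiagonals. These differences are the matrices $F_1^*KF_2-F_2^*KF_1$ with $K$ a matrix unit. Since $L(H^*)=L(H)^*$, the kernel is $\{L(H)\mid H\in\CH^d\}$.

For generic $A$, the polynomial $\det\Omega$ has degree $2\sum k_a$ and simple zeros, none in $\Sigma$. Indeed, failure is an algebraic condition, and a suitable diagonal $\Omega$ does not fail. Lemma \ref{fac}, with zero rows added if necessary, gives $\Omega=\Phi^\sharp\,{\rm diag}(I_p,-I_q)\,\Phi$. The degree bounds say that $\Phi=f\Xi$ for a constant matrix $f$. Thus $f$ represents some $A+L(H)$. It is injective on $W(z)$ for $z\in\Sigma$, because $\Omega(z)$ is nonsingular.

{\it Case 2: $F_2-\lambda F_1$ is not surjective for some $\lambda$.} Replacing $(F_1,F_2)$ by $(F_2,-F_1)$ preserves $L$ and changes $z$ into $-1/z$, so we may assume that $\lambda$ is finite. We may also assume $\dim W(\lambda)\ge\dim W(\bar\lambda)$, since otherwise $\bar\lambda$ can be used instead. Choose $e\ne0$ with $e^*F_2=\lambda e^*F_1$, and put $g=e^*F_1$ and $W'=\Nu(g)$. Then $F_1$ and $F_2$ map $W'$ into $e^\perp$, and $W(z)\subseteq W'$ for all $z\ne\lambda$. For every $h\in\C^d$,
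\begin{equation}\label{step}
L(eh^*+he^*)=g^*(\ii h^*)(F_2-\bar\lambda F_1)+\big(g^*(\ii h^*)(F_2-\bar\lambda F_1)\big)^*.
\end{equation}
So we may add any form described in Lemma \ref{glue}(a), with $S=W'$ and $U=W(\bar\lambda)$.

If $\lambda$ is nonreal, add $\lambda$ and $\bar\lambda$ to $\Sigma$. The restricted pencil $W'\to e^\perp$ has null spaces $W'(z)=W(z)\cap W'$, so it inherits (\ref{hyp}). Induction gives $M=A+L(H')$ and a map $f$ representing $M[W']$ that has the stated injectivity on the spaces $W'(z)$. If $W'=W$, we are done.

Suppose that $\lambda$ is real. Then $M[U]=A[U]$, and $A[W'(\lambda)]$ is nonsingular for generic $A$. Lemma \ref{glue}(b) extends $f$ to $W$. The spaces $W(z)$ with $z\in\Sigma$ lie in $W'$, so injectivity is retained.

Suppose that $\lambda$ is nonreal. Then $U\subseteq W'$, and $\dim U\le p+q$ by (\ref{hyp}), so $f$ is injective on $U$. Write $W=W'\oplus\C w$, with $w\in W(\lambda)$ if $W(\lambda)\not\subseteq W'$. The equations
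$$[fu,fw]=u^*Mw\qquad(u\in U)$$
can be solved for $fw$. Their solutions form a coset of the orthogonal companion $(fU)^{[\perp]}$ of $fU$ in $\C^{p,q}$. By Lemma \ref{glue}(a) and (\ref{step}), every solution extends $f$ to a representation of some $A+L(H)$.

It remains to make $f$ injective on $W(\lambda)$ when $w\in W(\lambda)$ and $\dim W(\lambda)\le p+q$. On $U\times W(\lambda)$ we have $[fu,fx]=u^*Ax$. If $\dim W(\lambda)=\dim U$, this pairing is nonsingular for generic $A$, and injectivity follows. Otherwise $\dim W'(\lambda)\ge\dim U$, and $A[U,W'(\lambda)]$ has rank $\dim U$ for generic $A$. Hence
$$fW'(\lambda)+(fU)^{[\perp]}=\C^{p,q}.$$
Since $\dim W'(\lambda)<p+q$, no coset of $(fU)^{[\perp]}$ is contained in $fW'(\lambda)$. Choose $fw\notin fW'(\lambda)$. As $f$ is injective on $W'(\lambda)$, it is now injective on $W(\lambda)$. \epf

We can now state the main result. Let
$${\cal F}=\{U_2,U_3,U_4\}\cup\{U(t)\mid t\in\Rb\}.$$
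Let ${\cal P}$ consist of the pairs $(U(\bar z),U(z))$, $z\in\Cb$, together with the fifteen pairs
\begin{equation}\label{pairs}
\begin{gathered}
(\C^n,\{0\}),\qquad(U_2+U_3+U_4,\ U_2\cap U_3\cap U_4),\qquad(T,D),\\
(U_j+U_k,\ U_j\cap U_k),\qquad(U_j+T,\ U_j\cap D),\qquad(U_j+D,\ U_j\cap T),\qquad(U_j,U_j),
\end{gathered}
\end{equation}
where $j,k\in\{2,3,4\}$ are distinct. Both families depend only on $B_2,B_3,B_4$.

\begin{theorem}\label{main}
Suppose that the equations $B_jXB_j^*=A_j$, $j=2,3,4$, have a common Hermitian solution $X_0$. Put $A=A_1-B_1X_0B_1^*$ and
\begin{gather*}
\Gamma(S,S')=\begin{bmatrix}A&B_1E_S\\E_{S'}B_1^*&0\end{bmatrix},\qquad
p_\pm=\max_{U\in{\cal F}}\big\{i_\pm(\Gamma(U,U))-r(B_1E_U)\big\},\\
r_0=m-\min_{z\in\C\setminus\R}\max\big\{r(B_1E_{U(z)}),\ r(B_1E_{U(\bar z)})\big\}.
\end{gather*}
\begin{enumerate}
\item[\rm(a)] For every $A_1$,
$$\max_{X\in{\cal S}}r(A_1-B_1XB_1^*)=\min_{(S,S')\in{\cal P}}r(\Gamma(S,S')).$$
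\item[\rm(b)] For every $A_1$,
$$\max_{X\in{\cal S}}i_\pm(A_1-B_1XB_1^*)=\min_{U\in{\cal F}}i_\pm(\Gamma(U,U)).$$
\item[\rm(c)] Fix all data except $A_1$. For generic $A_1$, the pairs $(i_+(\phi(X)),i_-(\phi(X)))$ with $X\in{\cal S}$ are exactly the integer pairs $(p,q)$ with
$$p\ge p_+,\qquad q\ge p_-,\qquad r_0\le p+q\le m.$$
In particular,
$$\min_{X\in{\cal S}}i_\pm(A_1-B_1XB_1^*)=p_\pm,\qquad\min_{X\in{\cal S}}r(A_1-B_1XB_1^*)=\max\{p_++p_-,\ r_0\}.$$
\item[\rm(d)] For every $A_1$,
$$p_\pm\le\min_{X\in{\cal S}}i_\pm(A_1-B_1XB_1^*)\le m-\min_{U\in{\cal F}}i_\mp(\Gamma(U,U)).$$
For each sign, the two bounds for $A_1+\lambda I_m$ coincide for all but at most $m$ real numbers $\lambda$.
\end{enumerate}
\end{theorem}

\pf For a subspace $S\subseteq\C^n$ write $\wh S=\{x\in\C^m\mid B_1^*x\in S\}$. Its codimension is $r(B_1E_S)$. By (\ref{rk}) and (\ref{ine}),
\begin{equation}\label{tr}
r(\Gamma(S,S'))={\rm codim}\,\wh S+{\rm codim}\,\wh{S'}+r(A[\wh S,\wh{S'}]),\qquad
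i_\pm(\Gamma(U,U))={\rm codim}\,\wh U+i_\pm(A[\wh U]).
\end{equation}
By Lemma \ref{sol}, the values of $\phi$ on ${\cal S}$ are the matrices $A+B_1YB_1^*$ with $Y$ as in (\ref{Y}). All these $Y$ vanish on $S\times S'$ if the following two conditions hold.
\begin{enumerate}
\item[(C1)] For each $j=2,\dots,5$: either $P_jS=0$ or $S'\subseteq U_j$; and either $P_jS'=0$ or $S\subseteq U_j$.
\item[(C2)] Either $G_1S=G_2S=0$, or $G_1S'=G_2S'=0$, or $(G_2-\bar zG_1)S=(G_2-zG_1)S'=0$ for some $z\in\Cb$.
\end{enumerate}
Lemma \ref{three} shows that every pair in ${\cal P}$ satisfies both. Hence
\begin{equation}\label{fixed}
\phi(X)[\wh S,\wh{S'}]=A[\wh S,\wh{S'}]\qquad\text{for all }X\in{\cal S},\ (S,S')\in{\cal P}.
\end{equation}
This includes the pairs $(U,U)$ with $U\in{\cal F}$. By (\ref{tr}) and (\ref{fixed}), the formulas do not depend on the choice of $X_0$. The inequalities $\le$ in (a) and (b) follow, as does $i_\pm(\phi(X))\ge p_\pm$.

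\smallskip
{\it Proof of} (a). Minors are polynomials. The maximal rank is therefore unchanged if, in (\ref{Y}), we allow every complex $H$ and treat $Z_j$ and $Z_j^*$ as independent variables. Let $\rho_M(S,S')$ be the rank of $\Gamma(S,S')$ with $M$ in place of $A$, so that $r(M)=\rho_M(\C^n,\C^n)$. Applying (\ref{mx}) to this block matrix gives
$$\max_Z\rho_{M+B_1P^*ZQB_1^*}(S,S')=\min\big\{\rho_M(S\cap\Nu(P),S'),\ \rho_M(S,S'\cap\Nu(Q))\big\}.$$
A maximal rank is attained generically, so maximizing commutes with taking a minimum of finitely many ranks. We can thus eliminate the eight variables $Z_j,Z_j^*$ one at a time. We then eliminate $H$ from each of the finitely many resulting ranks by Lemma \ref{maxH}. The outcome is that the maximal rank equals $\rho_A(S,S')$ for some pair satisfying (C1) and (C2).

The function $\rho_A$ is symmetric and does not increase when $S$ or $S'$ is enlarged. It remains to show that, up to order, such a pair is contained in a member of ${\cal P}$. This is clear if $S$ or $S'$ is zero. Otherwise $P_5S=P_5S'=0$. Put $I=\{j\mid P_jS\ne0\}$ and $I'=\{j\mid P_jS'\ne0\}$. If $j\in I$ and $k\in I'$, then $S\subseteq U_k$ and $S'\subseteq U_j$. This forces $j=k$, and the pair lies in $(U_j,U_j)$. We may therefore assume $I'=\emptyset$, so that
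$$S\subseteq T+\sum_{j\in I}U_j,\qquad S'\subseteq T\cap\bigcap_{j\in I}U_j.$$
If $|I|\ge2$, the pair lies in $(\sum_{j\in I}U_j,\bigcap_{j\in I}U_j)$. If $I=\{j\}$ and $S'\subseteq D$, it lies in $(U_j+T,U_j\cap D)$. If $I=\{j\}$ and $S'\not\subseteq D$, then (C2) forces $(G_2-z_jG_1)S=0$, and the pair lies in $(U_j+D,U_j\cap T)$. If $I=\emptyset$, then (C2) places it in $(D,T)$, $(T,D)$ or some $(U(\bar z),U(z))$.

\smallskip
{\it Proof of} (c). Since $A-A_1$ is fixed, we may speak of generic $A$. Choose a nonreal $z$ with $r_0=\min\{\dim\wh{U(z)},\dim\wh{U(\bar z)}\}$. For generic $A$, the form $A[\wh{U(\bar z)},\wh{U(z)}]$ has rank $r_0$. By (\ref{fixed}), $r(\phi(X))\ge r_0$. So all the listed inequalities are necessary.

For the converse we first prove that generic $A$ has the following property.
\begin{enumerate}
\item[(R)] If $p\ge p_+$, $q\ge p_-$ and $p+q\ge r_0$, then some $\phi(X)$ with $X\in{\cal S}$ is represented in $\C^{p,q}$.
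\end{enumerate}
Apply Lemma \ref{core} to $W=\wh T$, $F_1=G_1B_1^*$ and $F_2=G_2B_1^*$. Here $W(z)=\wh{U(z)}$, so (\ref{hyp}) holds. We obtain a value $M$ of $\phi$ and a representation of $M[\wh{T_1}]$.

Suppose that we have a value $M$ and a representation of $M[\wh{T_{j-1}}]$. On the space $\wh{T_j}$, the maps $P_jB_1^*$ and $E_{U_j}B_1^*$ have null spaces $\wh{T_{j-1}}$ and $\wh{U_j}$. The form $M[\wh{U_j}]=A[\wh{U_j}]$ has $i_+\le p$ and $i_-\le q$; for $j=5$ this follows from $\wh{U_5}\subseteq\wh{U_2}$. For generic $A$, it is nonsingular on $\wh{T_{j-1}}\cap\wh{U_j}$. By Lemma \ref{glue}(b), we can change $Z_j$ in (\ref{Y}) so that the representation extends to $\wh{T_j}$. At $j=5$ we obtain (R).

Now fix $(p,q)$ with $p+q\le m$. Let ${\cal L}$ be the real space of all $B_1YB_1^*$, and consider
$$\theta:\C^{(p+q)\times m}\to\CH^m/{\cal L},\qquad f\mapsto f^*\,{\rm diag}(I_p,-I_q)\,f+{\cal L}.$$
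By Lemma \ref{sard}, for generic $A$ the class $A+{\cal L}$ is a regular value of $\theta$ and of its restriction to each manifold of matrices of fixed rank less than $p+q$. If $(p,q)$ satisfies the inequalities in (c), the fibre over $A+{\cal L}$ is nonempty by (R). It is a manifold in which the matrices of rank less than $p+q$ form finitely many submanifolds of smaller dimension. It therefore contains a surjective $f$, and the corresponding value of $\phi$ has inertia exactly $(p,q)$. The formulas for the minima follow, since $p_++p_-\le m$ and $r_0\le m$.

\smallskip
{\it Proof of} (b). By changing signs it suffices to treat $i_+$. Let $A$ be arbitrary, and put
\begin{equation}\label{q}
q=\max_{U\in{\cal F}}\big\{\dim\wh U-i_+(A[\wh U])\big\}=m-\min_{U\in{\cal F}}i_+(\Gamma(U,U)).
\end{equation}
There is $\varepsilon>0$ with $i_-((A-\varepsilon I)[\wh U])\le q$ for all $U\in{\cal F}$. If not, there are $\varepsilon_l\to0$, $U^{(l)}\in{\cal F}$ and $(q+1)$-dimensional subspaces $N_l\subseteq\wh{U^{(l)}}$ on which $A-\varepsilon_lI$ is negative definite. Since $U(t)$ is continuous on the compact set $\Rb$, we may assume that $U^{(l)}\to U\in{\cal F}$ and $N_l\to N$. Then $N\subseteq\wh U$ and $A[N]\leqslant0$, contrary to (\ref{q}).

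Choose $A'$ with property (R) and $A-\varepsilon I<A'<A$. Then $i_-(A'[\wh U])\le q$ for all $U\in{\cal F}$. Property (R) with $p=m$ gives $Y$ with $i_-(A'+B_1YB_1^*)\le q$. Hence $A+B_1YB_1^*$ is positive definite on a subspace of dimension $m-q$, as required.

\smallskip
{\it Proof of} (d). The lower bound was shown above. The upper bound follows from (b) and $i_++i_-\le m$. Write $p_-(\lambda)$ and $q(\lambda)$ for the two bounds on $\min i_-$ when $A_1$ is replaced by $A_1+\lambda I$. By (\ref{q}), we have $p_-(\lambda)\le q(\lambda)\le p_-(\lambda')$ for all $\lambda'<\lambda$. The function $p_-(\lambda)$ is monotone with values in $\{0,\dots,m\}$, so it has at most $m$ discontinuities. At every other point the bounds agree. The other sign is symmetric. \epf

If $B_4=0$, then $D=T=U(z)=U_2\cap U_3$. Only the pairs $(\C^n,\{0\})$, $(U_2+U_3,U_2\cap U_3)$, $(U_2,U_2)$ and $(U_3,U_3)$ matter, and (a) and (b) reduce to the formulas for the maxima in \cite[Theorem 3.3]{T13}. A further one-sided equation $CX=C'$, the other constraint studied in \cite{T13}, is also covered. If $X_0$ satisfies it too, its Hermitian solutions are $X_0+FYF$ with $F=I-C^\dag C$ and $Y$ Hermitian, so one replaces each $B_j$ by $B_jF$.

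Only finitely many values of the parameter have to be inspected. In $\Gamma(U(\bar z),U(z))$ we may use the borders $B_1Q(\bar z)^*$ and $Q(z)B_1^*$, where $Q(z)=\left[\begin{smallmatrix}E_T\\G_2-zG_1\end{smallmatrix}\right]$. This gives a Hermitian pencil. Its rank drops at finitely many points, and its inertia is constant between consecutive real ones.

These points depend on the data, however, and no fixed finite subfamily of ${\cal F}$ suffices. Take $B_1=I_2$, $A_1=0$, $B_2=[1,0]$, $B_3=[0,1]$, $B_4=[1,1]$ and $(A_2,A_3,A_4)=(t_0^2,1,(1-t_0)^2)$, with real $t_0\ne0,1$. Every solution has $[1,t]X[1,t]^*=(t-t_0)^2$ for real $t$. So the minimum for $i_-$ in (b) is attained only at $U(t_0)$.

We record two consequences. Let $\lambda_k$ denote the $k$th smallest eigenvalue of a form with respect to the standard inner product, with $\lambda_k=+\infty$ on a space of dimension less than $k$.

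\begin{corollary}
Under the assumptions of Theorem {\rm\ref{main}}, some $X\in{\cal S}$ satisfies $B_1XB_1^*<A_1$ if and only if $A[\wh U]$ is positive definite for every $U\in{\cal F}$. More generally,
$$\sup_{X\in{\cal S}}\lambda_k(A_1-B_1XB_1^*)=\inf_{U\in{\cal F}}\lambda_k(A[\wh U]),\qquad k=1,\dots,m.$$
\end{corollary}

\pf Apply (b) and (\ref{q}) to $A_1-cI$. They show that $\lambda_k(\phi(X))>c$ for some $X\in{\cal S}$ if and only if $\lambda_k(A[\wh U])>c$ for all $U\in{\cal F}$. \epf

For the second consequence, choose $[K_2,K_3,K_4]$ so that its rows span the solutions $[y_2,y_3,y_4]$ of $y_2B_2+y_3B_3+y_4B_4=0$. Put
$$B(t)=K_2B_2+tK_3B_3,\qquad A(t)=(1-t)K_2A_2K_2^*+(t^2-t)K_3A_3K_3^*+tK_4A_4K_4^*.$$
Expanding $B(t)XB(t)^*$ shows that every $X\in{\cal S}$ satisfies $B(t)XB(t)^*=A(t)$ for real $t$. Also, $U(t)=\Ra(B(t)^*)$ for real $t\ne0,1$. These are the implied equations behind the family ${\cal F}$.

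\begin{corollary}
Three equations $B_jXB_j^*=A_j$ with a common Hermitian solution have a common solution $X\geqslant0$ if and only if $A_2,A_3,A_4\geqslant0$ and $A(t)\geqslant0$ for all real $t$.
\end{corollary}

\pf Necessity is clear. Conversely, the conditions and the continuity of $U(t)$ give $X_0[U]\geqslant0$ for all $U\in{\cal F}$. Theorem \ref{main}(b) with $B_1=I$ and $A_1=-\varepsilon I$ yields $X_\varepsilon\in{\cal S}$ with $X_\varepsilon>-\varepsilon I$. Compressing $X_\varepsilon$ orthogonally to $U_2+U_3+U_4$ preserves both properties. This space has a basis drawn from $U_2\cup U_3\cup U_4$, in which the diagonal entries of $X_\varepsilon$ are prescribed. The compressions therefore stay bounded as $\varepsilon\to0$, and any limit point is the required solution. \epf

\section{The extremal ranks and inertias of $A_1-B_1XB_1^*$ for degenerate data and for four equations}

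To {\it double} an instance of (\ref{phi}) is to replace every $A_j$ and $B_j$ by $A_j\otimes I_2$ and $B_j\otimes I_2$. This doubles the rank and inertias of every block matrix formed from the data by sums, products, scalar multiples, conjugate transposes and Moore--Penrose inverses. It therefore doubles every expression built from such ranks and inertias by linear combinations, maxima and minima. We call these expressions {\it formulas of Tian's type}; they include all formulas of \cite[Theorem 3.3]{T13}. A quantity that fails to double has no such formula. In statements about complexity, the entries of the data have rational real and imaginary parts.

We shall use the standard example separating commutative from noncommutative rank (see \cite{FR}):
\begin{equation}\label{skew}
G(\xi_1,\xi_2,\xi_3)=\begin{bmatrix}0&\xi_3&-\xi_2\\-\xi_3&0&\xi_1\\\xi_2&-\xi_1&0\end{bmatrix}.
\end{equation}
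For scalars its maximal rank is $2$. For the Hermitian blocks $\xi_1={\rm diag}(1,-1)$, $\xi_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\xi_3=I_2$, its rank is $4+r(\xi_1\xi_2-\xi_2\xi_1)=6$.

\begin{lemma}\label{enc}
Let $F_1,F_2\in\C^{d\times m}$ and $\Lambda={\rm diag}(1,\dots,d)$. Take $A_2=\dots=A_5=0$ and
$$B_1=[F_1^*,\,F_2^*],\quad B_2=[I_d,\,0],\quad B_3=[0,\,I_d],\quad B_4=[I_d,\,\ii I_d],\quad B_5=[I_d,\,\ii\Lambda].$$
Under the equations $j=2,3,4$, the values of $\phi$ are $A_1-F_1^*HF_2-F_2^*HF_1$ with $H\in\CH^d$. Under all four equations, $H$ ranges over the real diagonal matrices.
\end{lemma}

\pf The first three equations say that $X=\left[\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right]$ with $H$ Hermitian. The fourth says that $\Lambda H=H\Lambda$. \epf

For example, $F_1=I_2$ and $F_2={\rm diag}(1,-1)$ give, under three equations, a $2\times2$ matrix with free diagonal and fixed off-diagonal entry. If that entry is nonzero, the minimal inertias are $0$ and the minimal rank is $1$. So $r_0$ cannot be omitted from Theorem \ref{main}(c).

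The next construction adapts the correspondence between Riccati equations and invariant graph subspaces \cite{LR}. Let $\pi$, $N$ and $C$ be rational matrices of sizes $c\times d$, $d\times d$ and $d\times k$, with $r(\pi)=c$. Put $\Pi=\pi^\dag\pi$ and $\Pi'=I-\Pi$. For a subspace ${\cal M}\subseteq\C^d$ and a Hermitian operator $R$ on ${\cal M}^\perp$, consider
\begin{equation}\label{lag}
\{(x_0+Ry,\ y)\mid x_0\in{\cal M},\ y\in{\cal M}^\perp\}.
\end{equation}
Call $({\cal M},R)$ {\it admissible} if $(x,y)\mapsto\Pi x-\Pi'y$ is injective on (\ref{lag}). Admissibility implies that $\pi$ is injective on ${\cal M}$. The pair $({\cal M},0)$ is admissible if and only if ${\cal M}\cap\Nu(\pi)$ and ${\cal M}^\perp\cap\Nu(\pi)^\perp$ are zero, that is, if and only if $\pi$ maps ${\cal M}$ bijectively onto $\C^c$.

\begin{lemma}\label{gad}
From $\pi,N,C$ one can construct in polynomial time an instance with three equations whose inertias are exactly the pairs $(d+i_+(\psi),\,d+i_-(\psi))$. Here $({\cal M},R)$ ranges over the admissible pairs, and $\psi$ is the Hermitian form
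$$\psi(x_0,y,u)=2\,{\rm Re}\,y^*(Nx_0+NRy+Cu)\qquad\text{on }{\cal M}\times{\cal M}^\perp\times\C^k.$$
\end{lemma}

\pf The substitution $x=\Pi w+\Pi'v$, $y=\Pi v-\Pi'w$ is invertible. It satisfies $w=\Pi x-\Pi'y$ and ${\rm Im}\,y^*x={\rm Im}\,v^*w$. By Lemma \ref{enc}, the forms
$$2\,{\rm Re}\,y^*(Nx+Cu)+2\,{\rm Re}\,\eta^*(v-Hw),\qquad H\in\CH^d,$$
in the variables $(w,v,u,\eta)$ are the values of an instance with three equations. By (\ref{ine}), their inertias exceed by $d$ those of the first summand restricted to $v=Hw$.

The graphs $v=Hw$ are the $d$-dimensional subspaces on which $y^*x$ is real and the map to $w$ is injective. It remains to see that the $d$-dimensional subspaces on which $y^*x$ is real are those of the form (\ref{lag}). The subspaces (\ref{lag}) clearly qualify. Conversely, given such a subspace, let ${\cal M}$ consist of the $x$ for which it contains $(x,0)$. By polarization, its $y$-components are orthogonal to ${\cal M}$, and by dimension they fill ${\cal M}^\perp$. Let $Ry$ be the component of $x$ in ${\cal M}^\perp$. Then $y^*Ry$ is real, so $R$ is Hermitian. \epf

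Edmonds' problem \cite{Ed} asks whether the linear span of given square matrices contains a nonsingular matrix. A deterministic polynomial algorithm for it would imply superpolynomial lower bounds in circuit complexity \cite{KI}.

\begin{theorem}\label{hard3}
Consider {\rm(\ref{phi})} with three equations and unrestricted $A_1$.
\begin{enumerate}
\item[\rm(a)] Computing the minimal rank is NP-hard.
\item[\rm(b)] Edmonds' problem reduces in polynomial time to computing the minimal inertias.
\item[\rm(c)] The minimal inertias have no formula of Tian's type.
\end{enumerate}
\end{theorem}

\pf (a) Take $k=0$, and let all eigenvalues of $N$ be positive. Then $\psi=0$ if and only if $N{\cal M}\subseteq{\cal M}$ and $N'R+RN'^*=0$, where $N'$ is the compression of $N$ to ${\cal M}^\perp$. For invariant ${\cal M}$ the eigenvalues of $N'$ are positive, so the second condition means $R=0$. Thus the minimal rank is $2d$ if and only if $\pi$ maps some $N$-invariant subspace bijectively onto $\C^c$.

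We reduce from exact cover by $3$-sets \cite{GJ}. Let triples $\tau_j=\{\tau_{j1},\tau_{j2},\tau_{j3}\}$, $1\le j\le l$, have union $\{1,\dots,3s\}$. On $\C^{4l}$ with basis $e_{j0},\dots,e_{j3}$ $(1\le j\le l)$, define $N$ and $\pi:\C^{4l}\to\C^s\oplus\C^{3s}$ by
$$Ne_{j0}=je_{j0},\quad Ne_{ja}=je_{ja}+e_{j,a-1},\quad\pi e_{j0}=(1,j,\dots,j^{s-1})\oplus0,\quad\pi e_{ja}=0\oplus e_{\tau_{ja}}\quad(a=1,2,3).$$
The map $\pi$ is onto. An invariant subspace is spanned by an initial segment of each chain $e_{j0},\dots,e_{j3}$. It is mapped bijectively if and only if exactly $s$ segments are nonempty and their remaining vectors give each unit vector of $\C^{3s}$ once. This happens if and only if those $s$ segments are complete and their triples form an exact cover.

(b) By changing signs it suffices to treat $i_-$. Let $G(a)=\sum_{l=1}^ka_lG^{(l)}$ with rational $c\times c$ matrices $G^{(l)}$. On $\C^k\otimes\C^c$ define
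$$\pi(a\otimes e)=G(a)e,\qquad N(a\otimes e_j)=a\otimes e_{j+1}\quad(e_{c+1}=0),\qquad Cu=u\otimes e_1.$$
We may assume that $\pi$ is onto, since otherwise every $G(a)$ is singular. We claim that some admissible pair has $i_-(\psi)\le k-1$ if and only if some $G(a)$ is nonsingular.

If $G(a)$ is nonsingular, take ${\cal M}=a\otimes\C^c$ and $R=0$. Then $\psi=2\,{\rm Re}\,y^*Cu$ and $i_-(\psi)=k-1$.

Conversely, let $i_-(\psi)\le k-1$. By (\ref{ine}), the map $(x_0,u)\mapsto Nx_0+Cu$ from ${\cal M}\times\C^k$ to $\C^d/{\cal M}$ has rank at most $k-1$. Its kernel therefore has dimension greater than $\dim{\cal M}$. For each $z\ne0$, the map $(x_0,u)\mapsto x_0-z(Nx_0+Cu)$ sends this kernel into ${\cal M}$, so it annihilates a nonzero pair. For that pair,
$$x_0=z(I-zN)^{-1}Cu=z\,u\otimes v(z),\qquad v(z)=(1,z,\dots,z^{c-1})^T,\qquad u\ne0.$$
Taking $c+1$ distinct nonzero points $\zeta_j$, we obtain vectors $u_j\otimes v(\zeta_j)\in{\cal M}$ with $u_j\ne0$. Since $\dim{\cal M}\le c$, there is a nontrivial relation $\sum\gamma_ju_j\otimes v(\zeta_j)=0$. Up to a factor, the $v(\zeta_j)$ satisfy only one relation $\sum\delta_jv(\zeta_j)=0$, and all $\delta_j$ are nonzero. Hence $\gamma_ju_j=\delta_ja$ for all $j$ and a single vector $a\ne0$. It follows that $a\otimes\C^c\subseteq{\cal M}$. As $\pi$ is injective on ${\cal M}$, the matrix $G(a)$ is nonsingular.

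(c) Apply the construction in (b) to (\ref{skew}), so that $k=c=3$ and $d=9$. The minimal $i_-$ is at least $9+3=12$. The doubled instance is the one built from $\pi\otimes I_2$, $N\otimes I_2$ and $C\otimes I_2$. With the blocks $\xi_l$ given after (\ref{skew}), let
$${\cal M}=\Big\{\sum_{l=1}^3e_l\otimes(I_3\otimes\xi_l)\eta\ \Big|\ \eta\in\C^3\otimes\C^2\Big\}.$$
This subspace is invariant under $N\otimes I_2$ and is mapped bijectively by $\pi\otimes I_2$. It meets the six-dimensional space $\Ra(C\otimes I_2)$ in dimension two. With $R=0$ we get $i_-(\psi)=4$. So the minimal $i_-$ of the doubled instance is at most $18+4<24$. \epf

\begin{theorem}\label{hard4}
For {\rm(\ref{phi})} with four equations, computing the maximal inertias and computing the minimal inertias are both NP-hard. The maximal rank has no formula of Tian's type.
\end{theorem}

\pf By Lemma \ref{enc}, four equations produce every family $A_1+\sum_j\xi_j(u_jv_j^*+v_ju_j^*)$ with given vectors $u_j,v_j$ and independent real $\xi_j$. Doubling replaces each $\xi_j$ by a Hermitian $2\times2$ block. For the family $\ii G(\xi)$ from (\ref{skew}), the maximal rank goes from $2$ to $6$. This proves the last assertion.

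For the inertias we reduce from 3-SAT \cite{GJ}. Attach a real number $\xi_a$ to each Boolean variable, and give its two literals the values $\xi_a$ and $-\xi_a$. Form a list of pairs $(\alpha_j,\beta_j)$ of affine functions of $\xi$: the pair $(\xi_a,\xi_a)$ for each variable, and the pair $(1,\frac52+\sigma)$ for each clause, where $\sigma$ is the sum of the values of its three literals. Let $b=(\alpha_1,\beta_1,\alpha_2,\beta_2,\dots)^T$, and consider the real symmetric $m\times m$ matrices
$$M=\begin{bmatrix}-1&b^T\\b&K\end{bmatrix}.$$
Here the diagonal $2\times2$ blocks of $K$ equal $\left[\begin{smallmatrix}0&-1\\-1&0\end{smallmatrix}\right]$, and its other entries are free. Each $\xi_a$ and each free entry enters through a term $uv^T+vu^T$, so this family comes from four equations. The Schur complement of the corner entry is $K+bb^T$. Its diagonal blocks are
$$\begin{bmatrix}\alpha_j^2&\alpha_j\beta_j-1\\\alpha_j\beta_j-1&\beta_j^2\end{bmatrix},\qquad\text{with determinant }2\alpha_j\beta_j-1.$$

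If the formula is satisfiable, take $\xi_a=\pm1$ according to a satisfying assignment. Every clause has $\sigma\ge-1$, so all these blocks are positive definite. Choose the free entries to cancel the rest of $bb^T$. Then $M$ has inertia $(m-1,1)$.

Suppose that all the determinants are nonnegative for some $\xi$. Then $|\xi_a|\ge1/\sqrt2$ for every $a$, and $\sigma\ge-2>-3/\sqrt2$ for every clause. So each clause has a literal of positive value, and the signs of $\xi$ satisfy the formula. For an unsatisfiable formula, some block is therefore always indefinite, and every $M$ has $i_-(M)\ge2$ and $i_+(M)\le m-2$. Thus each of $\max i_+$ and $\min i_-$ decides satisfiability. Changing signs gives the other two cases. \epf

\section{Conclusions}

Three equations $B_jXB_j^*=A_j$ prescribe $X$ on a circle of subspaces $U(t)$ as well as on the three given ones. These subspaces determine the maximal inertias of $A_1-B_1XB_1^*$ for all data. Together with the nonreal $U(z)$ they determine all inertias for generic $A_1$, and adding the fifteen pairs (\ref{pairs}) gives the maximal rank for all data.

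Trivial equations can always be appended, so Theorems \ref{hard3} and \ref{hard4} hold for any larger number of equations. Hence, unless ${\rm P}={\rm NP}$, efficiently computable formulas of Tian's type that are valid for all data cannot go beyond three equations for the maxima, or beyond two for the minima.

Two questions are not settled here.
\begin{enumerate}
\item[(a)] For three equations and unrestricted $A_1$, is computing the minimal inertias NP-hard, or can it be done in randomized polynomial time, as Edmonds' problem can?
\item[(b)] What are the corresponding results for real symmetric matrices? There the new variable is skew-symmetric, and Lemma \ref{fac} no longer applies.
\end{enumerate}

\end{document}
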